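\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\JS}{JS}

\title{Federated Learning with Compression-Amplified Privacy\\ for Arbitrary Compressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in federated learning needs less noise per coordinate if it uploads only a few random coordinates of its gradient. The known argument relies on the mask being independent of the data. We show that, over many rounds, the same amplification is available to every compressor. Suppose an agent with $m$ records and coordinate-wise bounded gradients uploads an arbitrary $b$-bit function of its $d$-dimensional gradient in each of $T$ rounds. We make the protocol $(\epsilon,\delta)$-differentially private against an untrusted server, with every message equal to the compression of a gradient perturbed by at most a fraction $\alpha$ of the coordinate bound, provided that
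\[
m\gtrsim \frac{\sqrt{Tb\log d\,\log(1/\delta)}}{\epsilon\alpha}+\tilde O\Big(\frac{b}{\epsilon\alpha^2}\Big).
\]
The standard general-purpose mechanisms need order $\sqrt T\min\{b,\sqrt d\}/(\epsilon\alpha)$ records. Our first term is optimal up to the factor $\sqrt{\log(1/\delta)}$. The main tool is a general conversion theorem. If the output of an algorithm moves by $\Gamma/s$ in Hellinger distance when one of its $s=\Theta(\Gamma^2)$ records changes, then it can be run $T$ times with differential privacy on $\tilde O((\Gamma\sqrt T+\Gamma^2)/\epsilon)$ records. Earlier conversions need $\Gamma^2\sqrt T/\epsilon$, and both of our terms are necessary.
\end{abstract}

\section{Introduction}

In federated learning (FL), agents train a common model by sending updates to a server for many rounds \cite{mcmahan}. The updates are compressed to save bandwidth. When the server is not trusted, they must also satisfy differential privacy (DP) \cite{dworkroth} before they leave the agent.

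Hu, Gong and Guo \cite{hu} proposed to let the first requirement help with the second. In their Fed-SPA scheme, an agent with coordinate-wise bounded gradients uploads $k$ random coordinates. The noise needed on each coordinate for $T$ steps then scales as $\sqrt{Tk}$, compared with $\sqrt{Td}$ for a dense update. This suggests a general law, under which the perturbation needed for privacy scales as the square root of the total amount sent.

Such a law is known for a few special compressors, including random-$k$, thresholding \cite{dworkroth} and top-$k$ \cite{durfee,qiao}. Each proof uses the structure of its compressor. Other compressors inspect the whole gradient and choose, for example, the best subnetwork or the best codeword in a large codebook. For these, the general-purpose options are Gaussian noise on all coordinates, which costs $\sqrt{Td}$, and the exponential mechanism \cite{mcsherry}, which costs $b\sqrt T$ for $b$-bit messages. Both are polynomially worse than $\sqrt{Tb}$.

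In this paper we prove the square-root law for all compressors once the number of rounds is large. Our scheme, Fed-CAP, has two parts. The first replaces a compressor by a randomized one that is stable in Hellinger distance. This alone is too weak, because a stable algorithm may expose a record with small probability in every round. The second part removes such events while preserving stability up to a constant. Our contributions are the following.

\begin{itemize}
\item We determine, up to logarithms, the worst-case price of turning Hellinger stability into DP over $T$ adaptive rounds (Theorems~\ref{thm:convert} and~\ref{thm:tight}). The result holds for any algorithm and does not depend on the size of its output set.
\item We make any compressed-gradient protocol private with a perturbation whose leading term is the square root of the total number of bits (Theorem~\ref{thm:main}). The dimension enters only through its logarithm, and the perturbation bound holds with probability one.
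\item We show that this leading term is optimal in $T$, $b$, $d$, $\epsilon$ and $\alpha$ simultaneously (Theorem~\ref{thm:lower}). We also give a convergence bound for arbitrary structured sparsifiers (Theorem~\ref{thm:converge}).
\end{itemize}

The results have two limits. For few rounds, our bound is dominated by a term linear in $b$, so the square-root law for a single message is not proved here. Also, the mechanisms are information-theoretic, and we give no efficient implementation.

Our question differs from that of compressing a given private mechanism \cite{feldmantalwar}, since we fix the compressor and look for the mechanism. It also differs from amplification by compression in \cite{chen}, which concerns mean estimation with a trusted server or shuffler. Work on selection from unrelated scores \cite{su,leeman} has error linear in the logarithm of the number of candidates, which is unavoidable there. The closest technical precedents are the reductions from replicability to DP \cite{ghazi,bun}, which build on sample-and-aggregate \cite{nissim}. We borrow their idea of letting subsamples vote. Those reductions charge a record for changing a whole vote. We use soft votes, which a record changes only slightly, and this gives a quadratic saving under composition.

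\section{Preliminaries}

Two datasets of equal size are neighbors if they differ in one record.

\begin{definition}[DP]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.
\end{definition}

We write $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance.

\begin{definition}[Stability]
An algorithm that maps a tuple $S$ of $s$ records to a distribution $P_S$ on a finite set is $\eta$-stable if $H(P_S,P_{S'})\le\eta$ for all neighbors $S,S'$.
\end{definition}

Divergence-based relaxations of DP of this kind are studied in \cite{barber}. Stability limits the advantage of a membership test, but it permits a record to be revealed outright with probability about $\eta^2$.

\begin{definition}[Smooth norm]
A norm is $K$-smooth if $\|x+w\|^2+\|x-w\|^2\le2\|x\|^2+2K\|w\|^2$ for all $x,w$.
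\end{definition}

Taking $x=0$ shows that $K\ge1$.

\begin{lemma}[\cite{bcl}]\label{lem:bcl}
For $r\ge2$, the $\ell_r$ norm and the Schatten-$r$ norm are $(r-1)$-smooth.
\end{lemma}

\section{Fed-CAP: Federated Learning with Compression-Amplified Privacy}

\paragraph{Notation.} Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$, and
\[
\Lambda_1=\ln(2/\delta),\qquad \Lambda_2=\ln(4T/\delta).
\]
Thus $\Lambda_1>1$ and $\Lambda_2>2$. The symbol $\tilde O$ hides logarithmic factors in $d$, $T$ and $1/\delta$. A minibatch of size $s$ consists of $s$ records drawn uniformly with replacement.

\subsection{Problem Formulation}

There are $n$ agents. Agent $i$ holds a dataset $D_i$ of $m$ records, and the objective is
\[
f(\theta)=\frac1n\sum_{i=1}^nf_i(\theta),\qquad f_i(\theta)=\frac1m\sum_{z\in D_i}l(\theta;z),\qquad\theta\in\R^d.
\]
A \emph{$b$-bit compressor}, with $b\ge1$, is any map $C$ from $\R^d$ onto a set $\mathcal Y$ of at most $2^b$ messages. Its cells are the sets $A_y=C^{-1}(y)$, on which we assume nothing.

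In round $t$ of a \emph{compressed-gradient protocol}, the server gives agent $i$ a model $\theta_t$ and a $b_t$-bit compressor $C_t$, and the agent returns $C_t(\nabla f_i(\theta_t))$. The budgets $b_t$ are fixed in advance. The model and the compressor may depend on the agent, on public randomness and on all earlier messages. In particular, $C_t$ may compress the difference between the gradient and a public estimate of it.

We want a private protocol whose messages have the form $C_t(\nabla f_i(\theta_t)+e)$ with $e$ small. Such a \emph{backward error} guarantee is an instance of flexible accuracy \cite{bansal}. Under it, every result about the original protocol that tolerates inexact gradients remains valid.

\paragraph{Threat Model.} As in \cite{hu,lowy}, the full sequence of an agent's messages must be DP with respect to its records. We allow the server and all other agents to collude and to choose the models and compressors adaptively.

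\subsection{Classic Mechanisms}

Suppose that every coordinate of every per-record gradient is at most $G/\sqrt d$ in absolute value, and that we want $\|e\|_\infty\le\alpha G/\sqrt d$. Table~\ref{tab} lists the number of records needed. The exponential mechanism is applied with the score $-\dist(\nabla f_i,A_y)$, in the manner of inverse sensitivity mechanisms \cite{asi}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Mechanism & Compressors & Records\\
\midrule
Gaussian noise on all coordinates & all & $\sqrt{Td}/(\epsilon\alpha)$\\
Exponential mechanism & all & $b\sqrt T/(\epsilon\alpha)$\\
Special-purpose \cite{hu,durfee,qiao} & random-$k$, top-$k$ & $\sqrt{Tb}/(\epsilon\alpha)$\\
Fed-CAP (Theorem~\ref{thm:main}) & all & $\sqrt{Tb}/(\epsilon\alpha)+b/(\epsilon\alpha^2)$\\
Lower bound (Theorem~\ref{thm:lower}) & worst case & $\sqrt{Tb}/(\epsilon\alpha)$\\
\bottomrule
\end{tabular}
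\caption{Records per agent for $T$ messages of $b$ bits, up to logarithmic factors.}\label{tab}
\end{table}

\paragraph{What Is Amplified.} Fed-SPA adds noise of variance $\sigma^2$ proportional to $p=k/d$ and then rescales the sparse update by $1/p$. The rescaled noise has second moment $d\sigma^2/p$, although the variance lemma in \cite{hu} records $pd\sigma^2$. So the noise in the rescaled update does not shrink with $p$. What shrinks is the perturbation at the input of the compressor, and this is the statement we generalize.

\subsection{Proposed Fed-CAP Algorithm}

We describe the scheme for a $K$-smooth norm in which all per-record gradients have length at most $R$. Distances are measured in this norm.

\paragraph{Stable Rounding.} The first step uses the small range of the compressor.

\begin{lemma}[Stable rounding]\label{lem:round}
For every $b$-bit compressor, every $\Delta>0$ and every $\eta\in(0,1]$, there are distributions $(P_x)_{x\in\R^d}$ on $\mathcal Y$ such that $H(P_x,P_{x'})\le\eta$ whenever $\|x-x'\|\le\Delta$, and
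\[
\E_{Y\sim P_x}\dist(x,A_Y)^2\le\frac{8Kb\Delta^2}{\eta^2}\qquad\text{for all }x.
\]
\end{lemma}

The distribution $P_x$ comes from a martingale started at $x$, chosen to maximize the entropy of the message minus a cost for moving. If two nearby points had very different output laws, one more random step between them would gain more entropy than it costs. The entropy never exceeds $b$ bits, so the martingale stays close to $x$. This argument draws on Pisier's martingale renorming \cite{pisier}, Ball's Markov type \cite{ball} and the entropy method for random walks \cite{bdky}.

\paragraph{Gated Pooling.} The second step applies to any stable algorithm. It takes an optional cutoff $\chi_D$, which we use to exclude inaccurate messages.

\begin{definition}[Admissible pair]\label{def:adm}
Let $P$ be an algorithm on $s$ records with output set $\mathcal Y$, and let $\chi_D:\mathcal Y\to[0,1]$ be given for each dataset $D$ of size $m$. The pair $(P,\chi)$ is $(s,\eta)$-admissible if:
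\begin{enumerate}
\item $P$ is $\eta$-stable and $s\eta^2\le1/400$;
\item $|\chi_D(y)-\chi_{D'}(y)|\le s\eta/m$ for all $y$ and all neighbors $D,D'$;
\item for every $D$, $\Pr[\chi_D(Y)<1]\le1/400$ when $S$ is a minibatch of size $s$ from $D$ and $Y\sim P_S$.
\end{enumerate}
\end{definition}

The choice $\chi\equiv1$ always satisfies the last two conditions. For $(y,u)\in\mathcal Y\times(0,\infty)$, define the vote of a minibatch and the pooled vote by
\begin{equation}\label{eq:vote}
a_S(y,u)=\exp\Big(-\frac{u}{2P_S(y)}\Big),\qquad v_D(y,u)=\chi_D(y)\,\E_S\,a_S(y,u),
\end{equation}
with $a_S(y,u)=0$ if $P_S(y)=0$. Let $\psi(a)=a\,e^{-1/(10a)}$, with $\psi(0)=0$. Gated pooling draws $(y,u)$ from the density
\begin{equation}\label{eq:density}
Q_D=\psi(v_D)^2\big/\|\psi(v_D)\|_2^2
\end{equation}
and outputs $y$. The underlying measure is counting measure times Lebesgue measure.

The votes are useful for two reasons. They lie in $[0,1]$, so one record moves $v_D$ by only $O(s/m)$ at each point. They also preserve Hellinger distance up to a factor $\sqrt2$, so one record moves $v_D$ by the much smaller amount $O(s\eta/m)$ in $L_2$. The gate $\psi$ removes almost all mass from points with a small pooled vote, which are the only places where a small additive change can be a large relative one.

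\begin{algorithm}[t]
\caption{Fed-CAP, as run by one agent}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Dataset $D$, a $K$-smooth norm, gradient bound $R$, tolerance $\alpha\in(0,1]$.
\FOR{$t=1$ to $T$}
\STATE Receive $\theta_t$ and the $b_t$-bit compressor $C_t$. Write $g_S$ and $g_D$ for the mean gradients of $S$ and $D$ at $\theta_t$.
\STATE Set $\Gamma_t=330\sqrt{Kb_t}/\alpha$, $s_t=\lceil400\Gamma_t^2\rceil$ and $\eta_t=\Gamma_t/s_t$.
\STATE For $S$ of size $s_t$, let $P_S$ be the law $P_{g_S}$ of Lemma~\ref{lem:round} for $C_t$, with $\Delta=2R/s_t$ and $\eta=\eta_t$.
\STATE Let $\chi_D(y)$ be $2-2\dist(g_D,A_y)/(\alpha R)$, clipped to $[0,1]$.
\STATE Draw $(y,u)$ from \eqref{eq:density} and upload $y$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} combines the two steps. The message format and the server are unchanged.

\section{Main Theoretical Results}

Our first assumption is the gradient bound of \cite{hu}. The second is used only for convergence.

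\begin{assumption}[Bounded gradient]\label{as:grad}
$\|\nabla l(\theta;z)\|_\infty\le G/\sqrt d$ for all $\theta$ and $z$.
\end{assumption}

\begin{assumption}[Smoothness and heterogeneity]\label{as:smooth}
The function $f$ is $L$-smooth in the Euclidean norm, $f(\theta_1)-\inf f\le F$, and $\|\nabla f_i(\theta)-\nabla f(\theta)\|_\infty\le\zeta/\sqrt d$ for all $i$ and $\theta$.
\end{assumption}

\subsection{Privacy Analysis}

We begin with the general conversion, proved in Appendix~\ref{app:convert}.

\begin{theorem}[From stability to privacy]\label{thm:convert}
Fix $(s_t,\eta_t)$ for $t=1,\dots,T$. In round $t$, an adversary who has seen the earlier outputs chooses an $(s_t,\eta_t)$-admissible pair, and the agent answers by gated pooling. Conditionally on the past, each message $y$ has probability at most $2\chi_D(y)^2\,\E_SP_S(y)$. The sequence of outputs is $(\epsilon,\delta)$-DP if
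\begin{equation}\label{eq:cond}
m\ge\frac{17}{\epsilon}\sqrt{\Lambda_1\sum_{t=1}^T(s_t\eta_t)^2}
\qquad\text{and}\qquad
m\ge\frac{200\,\Lambda_1\Lambda_2^2}{\epsilon}\max_ts_t.
\end{equation}
\end{theorem}

The first assertion means that gated pooling at most doubles the failure probability, or any nonnegative expected loss, of the stable algorithm on a minibatch. If $s_t\eta_t=\Gamma$ and $s_t=\lceil400\Gamma^2\rceil$ with $\Gamma\ge1$, then \eqref{eq:cond} asks for $\tilde O((\Gamma\sqrt T+\Gamma^2)/\epsilon)$ records. The reductions in \cite{ghazi,bun}, followed by composition, use about $\sqrt T/\epsilon$ disjoint batches, and hence about $\Gamma^2\sqrt T/\epsilon$ records.

Lemma~\ref{lem:round} supplies $\Gamma=O(\sqrt{Kb}/\alpha)$ for every compressor. This yields our main result, proved in Appendix~\ref{app:main}.

\begin{theorem}[Privacy amplification for every compressor]\label{thm:main}
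There is an absolute constant $c$ with the following property. Consider any compressed-gradient protocol, and put $B=\sum_tb_t$ and $b=\max_tb_t$. Let $\alpha\in(0,1]$, and suppose that
\begin{equation}\label{eq:main}
m\ge c\left(\frac{\sqrt{KB\Lambda_1}}{\epsilon\alpha}+\frac{Kb\,\Lambda_1\Lambda_2^2}{\epsilon\alpha^2}\right).
\end{equation}
\begin{enumerate}
\item If $\|\nabla l\|\le R$ in a $K$-smooth norm, then Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP.\@ With probability one, each message of agent $i$ equals $C_t(\nabla f_i(\theta_t)+e)$ for some $e$ with $\|e\|\le\alpha R$.
\item Under Assumption~\ref{as:grad}, the same conclusions hold with $K=1+\ln d$ and $\|e\|_\infty\le\alpha G/\sqrt d$.
\end{enumerate}
\end{theorem}

With equal budgets, the first term of \eqref{eq:main} dominates once $T$ exceeds $\tilde O(b/\alpha^2)$. Heavy sparsification leads to this regime, since a $k$-sparse protocol needs $d/k$ rounds just to send each coordinate once. By Lemma~\ref{lem:bcl}, the proof of part 2 also covers matrix gradients, with the spectral norm in place of $\ell_\infty$.

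\subsection{Convergence Analysis}

We illustrate Theorem~\ref{thm:main} with structured sparsification. Let $\mathcal V\subseteq\{0,\pm1\}^d$ be any nonempty family of vectors with exactly $k$ nonzero entries, closed under negation. Its supports may be paths, matchings, subnetworks or any other patterns. Agent $i$ sends a vector $w_i\in\mathcal V$ with the largest inner product with its gradient, and the server sets
\[
\theta_{t+1}=\theta_t-\frac\gamma n\sum_{i=1}^nw_i.
\]
Here $b=\lceil\log_2|\mathcal V|\rceil=O(k\log(2d))$. We measure stationarity along the permitted directions by $\|g\|_{\mathcal V}=(\sqrt d/k)\max_{w\in\mathcal V}\langle w,g\rangle$. This is scaled so that $\|\nabla f\|_{\mathcal V}\le G$.

\begin{theorem}[Convergence result]\label{thm:converge}
Let Assumptions~\ref{as:grad} and~\ref{as:smooth} hold, and run the protocol above as in part 2 of Theorem~\ref{thm:main}, with $\gamma=\sqrt{2F/(LkT)}$. With probability one,
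\[
\frac1T\sum_{t=1}^T\|\nabla f(\theta_t)\|_{\mathcal V}\le\sqrt{\frac{2LFd}{kT}}+2\alpha G+2\zeta.
\]
\end{theorem}

Choosing $\alpha$ from \eqref{eq:main} and balancing over $T$ gives
\[
\tilde O\left(\Big(\frac{G\sqrt{LFd}}{\epsilon m}\Big)^{1/2}+G\sqrt{\frac{k}{\epsilon m}}\right)+2\zeta.
\]
The first term does not depend on $k$, and it dominates the second when $k\le\sqrt{LFd}/G$. The same analysis with the exponential mechanism loses a factor of about $b^{1/4}$ in the first term. Since backward errors need not have mean zero, this bound makes no claim of a gain from averaging over agents.

\section{Optimality}

We first show that neither condition in \eqref{eq:cond} can be dropped. Both theorems of this section are proved in Appendix~\ref{app:lower}.

\begin{theorem}[The conversion is tight]\label{thm:tight}\leavevmode
\begin{enumerate}
\item Let $\delta\le\epsilon^2/4$. If $T$ independent runs of an algorithm on $m$ records are jointly $(\epsilon,\delta)$-DP, then the algorithm is $\eta$-stable for some $\eta$ with $m\ge(m\eta)\sqrt{T/2}\,/\epsilon$.
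\item For every integer $N\ge1$ and every $\delta$, there is a task solved with probability at least $0.99$ by an $\eta$-stable algorithm on minibatches of size $s=90000N$, where $s\eta^2=1/400$. Any $(\epsilon,\delta)$-DP algorithm that solves it once with probability $1/2$, on datasets whose size $m$ is a multiple of $N$, has
\[
m\ge\frac N\epsilon\ln\frac1{4m\delta}.
\]
\end{enumerate}
\end{theorem}

If $s$ divides $m$, repeating each record $m/s$ times turns an $\eta$-stable algorithm on $m$ records into an $(m\eta/s)$-stable algorithm on $s$ records. So the product $m\eta$ in part 1 plays the role of $\Gamma$, and part 1 matches the first condition in \eqref{eq:cond} up to $\sqrt{\Lambda_1}$. Part 2 matches the second up to $\Lambda_2^2$ when $\delta\le(4m)^{-2}$.

The next bound applies to every interactive mechanism.

\begin{theorem}[The square-root law is tight]\label{thm:lower}
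There is an absolute constant $c'>0$ with the following property. Let $T\ge400$, $d\ge(Tb)^2$, $b\ge\log_2d$, $0<\alpha\le1/80$ and $\delta\le1/(md)$. There are a linear loss satisfying Assumption~\ref{as:grad} and fixed $b$-bit compressors $C_1,\dots,C_T$ such that any $(\epsilon,\delta)$-DP mechanism with the accuracy guarantee in part 2 of Theorem~\ref{thm:main} has
\[
m\ge\frac{c'\sqrt{Tb\ln d}}{\epsilon\alpha}.
\]
\end{theorem}

\section{Conclusion}

Over many rounds, every compressor admits the amplification that was known for random sparsification: the required perturbation scales as the square root of the number of bits sent. Behind this is a general fact. Hellinger stability can be upgraded to DP for an additive number of records, which grows only logarithmically with the number of rounds.

Theorem~\ref{thm:tight} shows that the additive cost is necessary for general tasks. We do not know whether it is necessary for compressors. In particular, it remains open whether a single $b$-bit message can always be released with $\tilde O(\sqrt b/(\epsilon\alpha))$ records under Assumption~\ref{as:grad}. Efficient versions of Fed-CAP for particular compressors are also open.

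\appendix

\section{Useful Inequalities}

Let $\Ent$ denote Shannon entropy in nats, and let $\JS(P,Q)=\Ent(\frac{P+Q}2)-\frac12\Ent(P)-\frac12\Ent(Q)$. Then
\begin{equation}\label{eq:tri}
H(P,Q)^2\le\sum_y\frac{(P(y)-Q(y))^2}{P(y)+Q(y)}\le\min\{2H(P,Q)^2,\;4\JS(P,Q)\}.
\end{equation}
The comparisons with $H$ follow from $P+Q\le(\sqrt P+\sqrt Q)^2\le2(P+Q)$. The comparison with $\JS$ follows from $(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2$, applied at $x=(P-Q)/(P+Q)$.

In a Hilbert space, projection onto a ball is 1-Lipschitz. Hence, if $\|\xi\|_2,\|\xi'\|_2\ge\rho>0$,
\begin{equation}\label{eq:normalize}
\left\|\frac{\xi}{\|\xi\|_2}-\frac{\xi'}{\|\xi'\|_2}\right\|_2\le\frac{\|\xi-\xi'\|_2}{\rho}.
\end{equation}

Let $\sigma_1,\sigma_2,\dots$ be independent fair signs, and let each vector $w_j$ depend only on the earlier signs. In a $K$-smooth norm, induction on the number of terms gives, for any finite sum,
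\begin{equation}\label{eq:mart}
\E\Big\|\sum_j\sigma_jw_j\Big\|^2\le K\sum_j\E\|w_j\|^2.
\end{equation}

We also use two standard facts. The Efron--Stein inequality \cite{blm} states that $\operatorname{Var}h(S)\le\frac12\sum_j\E(h(S)-h(S^{(j)}))^2$, where $S$ has independent entries and $S^{(j)}$ has entry $j$ resampled. Group privacy \cite{dworkroth} states that an $(\epsilon,\delta)$-DP mechanism is $(r\epsilon,re^{r\epsilon}\delta)$-DP under changes of $r$ records.

\section{Proof of Lemma~\ref{lem:round}}

A \emph{strategy} $\pi$ is a finite binary tree with a vector at each internal node and a message at each leaf. Walk down from the root using fair signs $\sigma_j$. Let $w_1,w_2,\dots$ be the vectors encountered, let $W=\sum_j\sigma_jw_j$, and let $Y$ be the message at the leaf. Put
\[
\lambda=\frac{\eta^2}{4K\Delta^2},\qquad\kappa=\frac{\eta^2}8,
\]
and define
\[
J_x(\pi)=\Ent(Y)-\lambda\,\E\Big[\dist(x+W,A_Y)^2+K\sum_j\|w_j\|^2\Big],\qquad V(x)=\sup_\pi J_x(\pi).
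\]
The tree consisting of one leaf labeled $C(x)$ has value zero, so $0\le V(x)\le b\ln2$. For each $x$, fix a strategy $\pi_x$ with $J_x(\pi_x)\ge V(x)-\kappa$, and let $P_x$ be the law of its message.

\paragraph{Accuracy.} Since $J_x(\pi_x)\ge-\kappa$, the expectation in $J_x(\pi_x)$ is at most $(b\ln2+\kappa)/\lambda\le b/\lambda$. By the triangle inequality and \eqref{eq:mart},
\[
\E\dist(x,A_Y)^2\le2\,\E\dist(x+W,A_Y)^2+2\,\E\|W\|^2\le\frac{2b}\lambda=\frac{8Kb\Delta^2}{\eta^2}.
\]

\paragraph{Stability.} Write the two inputs as $x+w$ and $x-w$, with $\|w\|\le\Delta/2$. Smoothness of the norm, followed by an infimum over $A$, gives
\[
\dist(z+w,A)^2+\dist(z-w,A)^2\le2\dist(z,A)^2+2K\|w\|^2
\]
for every point $z$ and nonempty set $A$. Using one strategy at all three points $x$ and $x\pm w$, and then taking the supremum, we obtain
\begin{equation}\label{eq:one}
\tfrac12V(x+w)+\tfrac12V(x-w)\ge V(x)-\lambda K\|w\|^2.
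\end{equation}

Now consider the strategy with $w$ at the root and with subtrees $\pi_{x+w}$ and $\pi_{x-w}$. Its message has law $(P_{x+w}+P_{x-w})/2$. Evaluating it at $x$ gives
\begin{equation}\label{eq:two}
V(x)\ge\tfrac12V(x+w)+\tfrac12V(x-w)-\kappa+\JS(P_{x+w},P_{x-w})-\lambda K\|w\|^2.
\end{equation}
Adding \eqref{eq:one} and \eqref{eq:two} shows that
\[
\JS(P_{x+w},P_{x-w})\le\kappa+2\lambda K\|w\|^2\le\eta^2/4.
\]
By \eqref{eq:tri}, $H(P_{x+w},P_{x-w})\le\eta$. \qed

\section{Proof of Theorem~\ref{thm:convert}}\label{app:convert}

We first study one round, dropping the index $t$. Put $p=s/m$ and $\bar a_D=\E_Sa_S$. Admissibility implies $\eta\le1/20$. The gate satisfies $0\le\psi(a)\le a$. It is 1-Lipschitz, because $\psi'(a)=(1+z)e^{-z}$ with $z=1/(10a)$.

\paragraph{Geometry of the votes.} Direct integration gives
\[
\int_0^\infty a_S(y,u)^2\,du=P_S(y),\qquad
\int_0^\infty a_S(y,u)\,a_{S'}(y,u)\,du=\frac{2P_S(y)P_{S'}(y)}{P_S(y)+P_{S'}(y)}.
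\]
Hence $\|a_S\|_2=1$ and $\|v_D\|_2\le\|\bar a_D\|_2\le1$. For neighbors $S,S'$, \eqref{eq:tri} gives
\begin{equation}\label{eq:embed}
\|a_S-a_{S'}\|_2^2=\sum_y\frac{(P_S(y)-P_{S'}(y))^2}{P_S(y)+P_{S'}(y)}\le2\eta^2.
\end{equation}

\paragraph{Bounding the normalizer.} Substitute $r=a_S(y,u)^2$, so that $a_S^2\,du=-P_S(y)\,dr$. By Jensen's inequality,
\[
\|\psi(a_S)\|_2^2=\int_0^1e^{-1/(5\sqrt r)}\,dr\ge e^{-2/5}.
\]
Apply Efron--Stein at each $(y,u)$ and integrate. With \eqref{eq:embed}, this gives $\E\|a_S-\bar a_D\|_2^2\le s\eta^2\le1/400$. Condition 3 of Definition~\ref{def:adm} gives $\E\|(1-\chi_D)a_S\|_2^2\le1/400$. Since
\[
v_D-a_S=\chi_D(\bar a_D-a_S)-(1-\chi_D)a_S,
\]
we have $\E\|v_D-a_S\|_2\le1/10$. As $\psi$ is 1-Lipschitz,
\begin{equation}\label{eq:Z}
\|\psi(v_D)\|_2\ge e^{-1/5}-\tfrac1{10}>\tfrac1{\sqrt2}.
\end{equation}
So $Q_D$ is well defined, and $Q_D\le2v_D^2\le2\chi_D^2\,\E_Sa_S^2$. Integrating over $u$ proves the first assertion of the theorem.

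\paragraph{Two sensitivity bounds.} Let $D,D'$ be neighbors, and draw their minibatches with the same indices. The number of positions at which the minibatches differ has mean at most $p$. Since votes lie in $[0,1]$, we get $\|\bar a_D-\bar a_{D'}\|_\infty\le p$. By \eqref{eq:embed} and the triangle inequality, $\|\bar a_D-\bar a_{D'}\|_2\le\sqrt2\,p\eta$. The cutoff changes by at most $p\eta$, so
\begin{equation}\label{eq:sens}
\|v_D-v_{D'}\|_\infty\le1.05\,p,\qquad\|v_D-v_{D'}\|_2\le(1+\sqrt2)\,p\eta.
\end{equation}
Combining \eqref{eq:normalize}, \eqref{eq:Z} and \eqref{eq:sens} gives
\begin{equation}\label{eq:hell}
H(Q_D,Q_{D'})^2\le2(1+\sqrt2)^2p^2\eta^2\le12p^2\eta^2.
\end{equation}

\paragraph{Bounding large privacy losses.} Let $X=\ln(Q_D/Q_{D'})$, evaluated at a draw from $Q_D$. Where $v_D<1/(5\Lambda_2)$, we have $Q_D\le2v_D^2e^{-\Lambda_2}$. This region therefore has probability at most $2e^{-\Lambda_2}=\delta/(2T)$.

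Outside it, both $v_D$ and $v_{D'}$ are at least $1/(10\Lambda_2)$, because \eqref{eq:cond} implies $1.05p\le1/(10\Lambda_2)$. For $a\ge1/(10\Lambda_2)$,
\[
(\ln\psi)'(a)=\frac1a+\frac1{10a^2}\le10\Lambda_2+10\Lambda_2^2\le15\Lambda_2^2.
\]
By \eqref{eq:Z} and \eqref{eq:sens}, the normalizers contribute at most $2\sqrt2(1+\sqrt2)p\eta\le0.35p$ to $X$. Thus, outside the region,
\[
X\le2\cdot1.05p\cdot15\Lambda_2^2+0.35p\le32p\Lambda_2^2.
\]
Put $x_0=\epsilon/(6\Lambda_1)$. The second condition in \eqref{eq:cond} gives $32p\Lambda_2^2\le x_0$, so
\begin{equation}\label{eq:jump}
\Pr[X>x_0]\le\delta/(2T).
\end{equation}

\paragraph{Composition.} We use a truncated moment bound, as in \cite{tcdp}. Let $\lambda=2\Lambda_1/\epsilon$. Then $\lambda\ge1$ and $(\lambda+1)x_0\le1/2$. Put $U=1-e^{-X/2}$ and $h=H(Q_D,Q_{D'})$. Under $Q_D$, we have $\E U=h^2/2$ and $\E U^2\le h^2$.

If $X\le x_0$, Taylor's theorem for $(1-U)^{-2\lambda}$ at $U=0$ gives
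\[
e^{\lambda X}\le1+2\lambda U+\lambda(2\lambda+1)e^{(\lambda+1)x_0}U^2\le1+2\lambda U+5\lambda^2U^2.
\]
If $X>x_0$, then $U>0$ and the right side is positive. With \eqref{eq:hell}, it follows that
\begin{equation}\label{eq:mgf}
\E\big[e^{\lambda X}\mathbf 1\{X\le x_0\}\big]\le1+6\lambda^2h^2\le\exp(72\lambda^2p^2\eta^2).
\end{equation}

Condition on the adversary's coins, and regard the whole pair $(y,u)$ as released in each round. The privacy loss of the transcript is then $\sum_tX_t$, and \eqref{eq:jump} and \eqref{eq:mgf} hold conditionally on every history. Iterating \eqref{eq:mgf} and applying Markov's inequality,
\[
\Pr\Big[\sum_tX_t>\epsilon\Big]\le\frac\delta2+\exp\Big(\frac{288\Lambda_1^2}{\epsilon^2m^2}\sum_t(s_t\eta_t)^2-2\Lambda_1\Big)\le\frac\delta2+e^{-\Lambda_1}=\delta.
\]
The last inequality uses the first condition in \eqref{eq:cond}. This tail bound implies $(\epsilon,\delta)$-DP, and discarding the variables $u$ is post-processing. \qed

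\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Part 1.} We check that the pair in Algorithm~\ref{alg} is admissible, again dropping the index $t$.

Replacing one minibatch entry moves $g_S$ by at most $2R/s$. So $P$ is $\eta$-stable by Lemma~\ref{lem:round}, and $s\eta^2=\Gamma^2/s\le1/400$.

Replacing one record of $D$ moves $g_D$ by at most $2R/m$. So it moves $\chi_D$ by at most $4/(\alpha m)\le\Gamma/m=s\eta/m$.

For the third condition, let $S'$ be an independent copy of $S$. Jensen's inequality, symmetrization by random signs and \eqref{eq:mart} give
\[
\E\|g_S-g_D\|^2\le\E\|g_S-g_{S'}\|^2\le4KR^2/s.
\]
With Lemma~\ref{lem:round}, for $Y\sim P_S$,
\[
\E\dist(g_D,A_Y)^2\le\frac{64KbR^2}{\Gamma^2}+\frac{8KR^2}s\le\frac{65KbR^2}{\Gamma^2}.
\]
By Markov's inequality,
\[
\Pr[\chi_D(Y)<1]=\Pr[\dist(g_D,A_Y)>\alpha R/2]\le\frac{260}{330^2}<\frac1{400}.
\]

Now $\sum_t(s_t\eta_t)^2=330^2KB/\alpha^2$ and $\max_ts_t\le401\cdot330^2Kb/\alpha^2$. So \eqref{eq:main} implies \eqref{eq:cond} for a large enough constant $c$, and Theorem~\ref{thm:convert} gives privacy. Every possible message $y$ has $\chi_D(y)>0$, which means $\dist(g_D,A_y)<\alpha R$. Hence $A_y$ contains a point within $\alpha R$ of $g_D$.

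\paragraph{Part 2.} Use the $\ell_r$ norm with $r=2+\ln d$. It is $(1+\ln d)$-smooth by Lemma~\ref{lem:bcl}, and $\|x\|_\infty\le\|x\|_r\le3\|x\|_\infty$. Apply part 1 with $R=3G/\sqrt d$ and tolerance $\alpha/3$, enlarging $c$. \qed

\section{Proof of Theorem~\ref{thm:converge}}

Each $w_i$ maximizes the inner product with a vector that is within $(\alpha G+\zeta)/\sqrt d$ of $\nabla f(\theta_t)$ in $\ell_\infty$. Every member of $\mathcal V$ has $\ell_1$ norm $k$, so
\[
\langle w_i,\nabla f(\theta_t)\rangle\ge\frac k{\sqrt d}\big(\|\nabla f(\theta_t)\|_{\mathcal V}-2\alpha G-2\zeta\big).
\]
The average of the $w_i$ has squared Euclidean norm at most $k$. By smoothness,
\[
f(\theta_{t+1})\le f(\theta_t)-\frac{\gamma k}{\sqrt d}\big(\|\nabla f(\theta_t)\|_{\mathcal V}-2\alpha G-2\zeta\big)+\frac{L\gamma^2k}2.
\]
Summing over $t$ gives
\[
\frac1T\sum_t\|\nabla f(\theta_t)\|_{\mathcal V}\le\frac{F\sqrt d}{\gamma kT}+\frac{L\gamma\sqrt d}2+2\alpha G+2\zeta.
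\]
Substituting the stated $\gamma$ completes the proof. \qed

\section{Proofs of Theorems~\ref{thm:tight} and~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
\emph{Part 1.} Let $P,Q$ be the laws of the $T$ outputs on two neighbors. Where $P\ge Q$, put $\tilde P=\min\{P,e^\epsilon Q\}$. The function $x\mapsto(\sqrt x-\sqrt Q)^2$ has derivative at most one, so
\[
(\sqrt P-\sqrt Q)^2\le(P-\tilde P)+\big(\sqrt{\tilde P}-\sqrt Q\big)^2\le(P-\tilde P)+\epsilon^2P/4.
\]
By DP, the terms $P-\tilde P$ sum to at most $\delta$. The region $Q>P$ is symmetric. Hence $H(P,Q)^2\le2\delta+\epsilon^2/2\le\epsilon^2$. If $h$ is the Hellinger distance for one run, then
\[
(1-h^2/2)^T=1-H(P,Q)^2/2\ge1-\epsilon^2/2\ge e^{-\epsilon^2}.
\]
So $h^2\le2\epsilon^2/T$, and we may take $\eta=\epsilon\sqrt{2/T}$.

\emph{Part 2.} Records lie in a universe of size $M\ge N+1/\delta$. Given a dataset with at most $N$ distinct values, the task is to output one of them.

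For a minibatch $S$, let $\xi_S$ be its vector of empirical frequencies, extended by a dummy coordinate equal to $1/(10\sqrt N)$. Put $P_S(y)=\xi_S(y)^2/\|\xi_S\|_2^2$. Replacing an entry moves $\xi_S$ by at most $\sqrt2/s$. By \eqref{eq:normalize}, $P$ is $\eta$-stable with $\eta=15\sqrt N/s$, and $s\eta^2=1/400$ for $s=90000N$. With at most $N$ distinct values, the frequencies have squared norm at least $1/N$. So the dummy is returned with probability at most $1/101$.

For the lower bound, write $m=rN$. Draw distinct values $y_0,\dots,y_N$ uniformly, and let $D$ hold $r$ copies of each of $y_1,\dots,y_N$. For some index $j\ge1$, the algorithm outputs $y_j$ with probability at least $1/(2N)$. If the copies of $y_j$ are replaced by $y_0$, this probability is at most $1/(M-N)\le\delta$. Group privacy gives
\[
\frac1{2N}\le(r+1)e^{r\epsilon}\delta\le2re^{r\epsilon}\delta.
\]
Thus $r\epsilon\ge\ln(1/(4m\delta))$.
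\end{proof}

Theorem~\ref{thm:lower} is a reduction from the following results of Steinke and Ullman, using the standard devices of repetition and padding.

\begin{lemma}[{\cite[Theorem 3 and Proposition 5]{su}}]\label{lem:su}
Let $p_1,\dots,p_M$ be independent $\mathrm{Beta}(\beta,\beta)$ variables. Given them, let $X\in\{0,1\}^{N\times M}$ have independent entries, with mean $p_j$ in column $j$.
\begin{enumerate}
\item Let $q,\gamma>0$, and let $\mathcal M$ be $(1,\beta\gamma q/(NM))$-DP with outputs in $[-1,1]^M$. If $\E\|\mathcal M(X)\|_2^2=q$ and $\E\sum_j\mathcal M(X)_j(p_j-\frac12)\ge\gamma q$, then $N\ge\gamma\beta\sqrt q$.
\item If $1\le\beta\le1+\frac12\ln(w/224)$, then $\E\max_{j\le w}p_j\ge3/4$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $l(\theta;z)=(G/\sqrt d)\langle z,\theta\rangle$ for $z\in\{0,1\}^d$. Put
\[
w=\lfloor\sqrt d\rfloor,\qquad k=\lfloor b/\log_2w\rfloor,\qquad q=Tk,\qquad\beta=1+\tfrac12\ln(w/224).
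\]
The hypotheses give $w\ge400$, $qw\le d$, $q\ge\max\{400,Tb/\log_2d\}$ and $\beta\ge\max\{1,(\ln d)/10\}$. Take $q$ disjoint blocks of $w$ coordinates, and assign $k$ blocks to each round. The compressor $C_t$ reports the position of a largest entry in each of its blocks. It has at most $w^k\le2^b$ messages.

Set $r=\min\{\lfloor1/\epsilon\rfloor,\lceil40\alpha m\rceil\}$ and $N=\lceil40\alpha m/r\rceil$. Since $\alpha\le1/80$, we have $40\alpha m\le rN\le m$. Draw $X$ as in Lemma~\ref{lem:su} with $M=qw$. Repeat each row $r$ times, and pad with zeros to obtain $m$ records in $\{0,1\}^d$. Run the private mechanism, and let $\mathcal M(X)$ be the indicator of the $q$ reported positions. By group privacy, $\mathcal M$ is $(1,3r\delta)$-DP.

Let $\bar X_j$ denote the column means. By the backward error guarantee, the position $J$ reported for a block satisfies
\[
\bar X_J\ge\max_j\bar X_j-\frac{2\alpha m}{rN}\ge\max_j\bar X_j-\frac1{20},
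\]
where the maximum is over that block. Jensen's inequality and part 2 of Lemma~\ref{lem:su} give $\E\max_j\bar X_j\ge3/4$. So $\E[\bar X_J-\frac12]\ge\frac15$. Beta conjugacy gives
\[
\E\big[p_j-\tfrac12\,\big|\,X\big]=\frac N{N+2\beta}\big(\bar X_j-\tfrac12\big).
\]
The accuracy condition in part 1 of Lemma~\ref{lem:su} therefore holds with $\gamma=N/(5(N+2\beta))$. The privacy condition holds because
\[
3r\delta\le\frac3{Nd}\le\frac1{15Nw}\le\frac\beta{5(N+2\beta)w}=\frac{\beta\gamma q}{NM}.
\]

The lemma now yields $N\ge\beta(\sqrt q/5-2)\ge\beta\sqrt q/10\ge2$. Since $N\ge2$, we must have $r=\lfloor1/\epsilon\rfloor<40\alpha m$. Hence $N\le80\alpha m/r\le160\epsilon\alpha m$, and
\[
m\ge\frac{\beta\sqrt q}{1600\,\epsilon\alpha}\ge\frac{c'\sqrt{Tb\ln d}}{\epsilon\alpha}.\qedhere
\]
\end{proof}

\end{document}
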